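# An Elementary Derivation of the Asymptotic Compatibility between LOCC Conversion and Recovery of Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two finite-dimensional bipartite pure entangled states, not both maximally entangled. Ito, Kumagai and Hayashi proved that copies of one can be converted to copies of the other by LOCC and then fully recovered, with vanishing error, exactly when the two states have the same ratio of entropy variance to entropy. We give a short proof whose only asymptotic tool is the central limit theorem. Necessity comes from the convexity of one function. Sufficiency comes from greedily packing the initial Schmidt probabilities into the target ones, followed by one explicit measurement. Neither majorization, Nielsen's theorem, nor any second-order conversion theorem is used. For non-lattice states, the same function also gives a short proof of their formula for the limiting error of local unitary conversion.

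## I. Introduction

Two distant parties who need one entangled state but hold another must convert it by local operations and classical communication (LOCC). For many copies of pure states, Bennett et al. [1] showed that the optimal rate is the ratio of the entanglement entropies. The forward and backward rates are therefore reciprocal. However, this does not mean that every initial copy can be recovered, and Kumagai and Hayashi [2] showed that full recovery fails for entanglement concentration. Ito, Kumagai and Hayashi [3] then found the exact condition for full recovery: the ratio of entropy variance to entropy must be the same for the two states. The condition was later studied under the name of resource resonance [4].

The proof in [3] reduces the problem to majorization through the theorems of Nielsen [5] and of Vidal, Jonathan and Nielsen [6]. Both directions then rest on the second-order theory of Rayleigh-normal distributions [7]. Lipka-Bartosik et al. [8] later obtained second-order rates more simply, in trace distance, from Nielsen's theorem, Blackwell's theorem and hypothesis testing. Zanoni, Theurer and Gour [9] bounded the conversion error in both directions by the largest gap between partial sums of the ordered Schmidt probabilities. Combining their result with the Gaussian limit of these partial sums [10] is the shortest route to the criterion that we can extract from the literature. That route still needs Nielsen's theorem, its extension to mixed outputs, approximate majorization, and a counting argument to pass from the central limit theorem to ordered partial sums.

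In this paper we remove all four steps. We use a quantity that is both an LOCC monotone and, exactly, the distribution function of a sum of independent random variables. It also measures how full the bins are when a greedy packing gets stuck. The central limit theorem thus applies directly to both the converse and the protocol. Beyond that theorem, we assume only textbook properties of the Schmidt decomposition, the trace distance and the Bures distance.

Next, we treat conversion by local unitary (LU) operations. For non-lattice states, the limiting error was computed in [3] from the strong large deviation theorem of Bahadur and Rao [11] and a perturbative inversion. Recently, Ao, Philip and Streltsov [12] used characteristic functions and local limit theorems to determine conversion rates without communication. We derive the formula of [3] from an exact integral identity and a local limit theorem, which we prove by Plancherel's theorem.

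Several ingredients have earlier sources. The convexity argument for LOCC monotones is Vidal's [13]. Jiao, Wakakuwa and Ogawa [14], following Bowen and Datta, used the function $\operatorname{Tr}(\rho-\lambda)_+$ for first-order converses. The use of classical random number conversion for LOCC appears in [7, 14], where it passes through Nielsen's theorem. Greedy filling is standard in random number generation [15], and first-fit packing has been used to aggregate probabilities [16]. The closest one-shot bound to our packing estimate that we know is that of Altuğ and Wagner [17, Proposition 3.1]. Finally, the distribution in Eq. (3) below is, in logarithmic coordinates, the finite-dimensional case of the Haagerup–Størmer spectral state [18, 19]. Our contribution is the short proof obtained by combining these ideas.

Section II states the LOCC criterion and the two bounds behind it. Section III treats LU conversion, and Section IV concludes. Appendices A and B contain the whole proof of the LOCC criterion, and Appendix C proves the LU formula.

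## II. Compatibility of LOCC Conversion with Full Recovery

All systems are finite-dimensional and all logarithms are natural. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity and $B=\sqrt{1-F}$ for the Bures distance. Following [3], the minimum conversion-recovery error is

$$
\delta_n(\psi,\phi):=\inf_{m\in\mathbb N,\ \Lambda,\Gamma:\,\mathrm{LOCC}}
\Big[B\big(\Lambda(\psi^{\otimes n}),\phi^{\otimes m}\big)+B\big(\psi^{\otimes n},\Gamma\circ\Lambda(\psi^{\otimes n})\big)\Big]. \tag{1}
$$

For a bipartite pure state $u$, let $p_1\ge\dots\ge p_d>0$ be its Schmidt probabilities, that is, the nonzero eigenvalues of its reduced state $\rho_u$. Let $X_u:=-\log p_I$, where the index $I$ is drawn according to $p$. The mean of $X_u$ is the entanglement entropy $S_u$, and we denote its variance by $V_u$. We call an entangled state maximally entangled when its $p_i$ are all equal, or equivalently when $V_u=0$.

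The conversion characteristic is

$$
C_{\psi\phi}:=\frac{S_\psi V_\phi}{V_\psi S_\phi}\in[0,\infty]. \tag{2}
$$

It is defined precisely when both states are entangled and at least one is not maximally entangled. The main theorem of [3] is the following.

**Theorem 1** ([3, Theorem 1]). *Let $\psi$ and $\phi$ be bipartite pure entangled states, not both maximally entangled. Then $\delta_n(\psi,\phi)\to0$ if and only if $C_{\psi\phi}=1$.*

The case of two maximally entangled states, where (2) reads $0/0$, is settled at the end of Appendix B.

Let $E$ be an exponential random variable of mean $1$, independent of $X_u$, and put $W_u:=X_u+E$. The proof uses the two distribution functions

$$
G_u(x):=\Pr[W_u\le x]=\sum_i\big(p_i-e^{-x}\big)_+=\operatorname{Tr}\big(\rho_u-e^{-x}\big)_+, \tag{3}
$$

$$
H_u(x):=\Pr[X_u\le x]=\sum_{i:\,p_i\ge e^{-x}}p_i. \tag{4}
$$

The sum in (3) arises because $\Pr[E\le x+\log p_i]=(1-e^{-x}/p_i)_+$. These functions bound the conversion error from both sides.

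**Lemma 1.** *For all bipartite pure states $u,v$ and every LOCC operation $\Lambda$,*

$$
\sup_x\,[G_u(x)-G_v(x)]\le\sqrt2\,B(\Lambda(u),v).
$$

**Lemma 2.** *For all bipartite pure states $u,v$, there is a one-way LOCC operation $\Lambda$ with*

$$
B(\Lambda(u),v)^2\le\sup_x\,[H_u(x)-G_v(x)].
$$

Now $X_{\psi^{\otimes n}}$ is a sum of $n$ independent copies of $X_\psi$, and the single extra term $E$ is negligible on the scale $\sqrt n$. The central limit theorem therefore gives

$$
\frac{X_{\psi^{\otimes n}}-nS_\psi}{\sqrt n}\Rightarrow\mathcal N(0,V_\psi),
\qquad
\frac{W_{\psi^{\otimes n}}-nS_\psi}{\sqrt n}\Rightarrow\mathcal N(0,V_\psi), \tag{5}
$$

where $\mathcal N(0,0)$ is the point mass at $0$. So conversion and recovery are compatible when the Gaussian laws for $\psi^{\otimes n}$ and $\phi^{\otimes m}$ agree asymptotically, and only then. Matching the means fixes $m/n$, and the variances then match exactly when $C_{\psi\phi}=1$. We prove the lemmas in Appendix A and carry out this deduction in Appendix B.

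## III. Conversion by Local Unitary Operations

We embed the local spaces in spaces of a common dimension and define

$$
F_{\rm LU}(u,v):=\max_{U_A,U_B}|\langle v|U_A\otimes U_B|u\rangle|,
\qquad
\epsilon_n(\psi,\phi)^2:=1-\sup_{m\in\mathbb N}F_{\rm LU}(\psi^{\otimes n},\phi^{\otimes m}).
$$

A state $u$ is a *lattice state* if the values of $X_u$ lie in an arithmetic progression.

While LOCC conversion is governed by the distribution function of $W_u$, LU conversion is governed by its density. By (3), this density is

$$
g_u(x)=e^{-x}N_u(x),\qquad N_u(x):=\#\{i:p_i\ge e^{-x}\}. \tag{6}
$$

**Lemma 3.** *For all bipartite pure states $u,v$,*

$$
F_{\rm LU}(u,v)=\frac14\int_{\mathbb R}\!\int_{\mathbb R}\min\big\{e^{-s/2}g_u(x),\,e^{s/2}g_v(x+s)\big\}\,dx\,ds. \tag{7}
$$

Let $\gamma_{\mu,V}$ denote the normal density with mean $\mu$ and variance $V$. The next lemma is a variant of the non-lattice local limit theorem [20].

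**Lemma 4.** *If $\psi$ is not a lattice state, the density $f_n$ of $(W_{\psi^{\otimes n}}-nS_\psi)/\sqrt n$ converges to $\gamma_{0,V_\psi}$ in $L^1$.*

Substituting Lemma 4 into (7) gives the LU formula of [3].

**Theorem 2** ([3, Theorem 2]). *Let $\psi$ and $\phi$ be bipartite pure states, neither of which is a lattice state. Then*

$$
\lim_{n\to\infty}\epsilon_n(\psi,\phi)^2=1-\sqrt{\frac{2}{C_{\psi\phi}^{1/2}+C_{\psi\phi}^{-1/2}}}.
$$

*A sequence $m_n$ of target copy numbers attains this limit if and only if $m_n=(S_\psi/S_\phi)n+o(\sqrt n)$.*

The proofs are in Appendix C.

## IV. Conclusion

### A. Summary

We have derived the reversibility criterion of [3] from a convexity inequality, a greedy packing and the central limit theorem. The optimal-rate protocol is explicit and uses one message for the conversion and one for the recovery. For non-lattice states, passing from the distribution function of $W_u$ to its density gives the limiting LU error.

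### B. Future Works

Lemmas 1 and 2 decide whether the LOCC error vanishes, but they do not determine its limit when it does not. We have also left aside the results of [3] on recovery with loss, on supplementary states, and on LU conversion of lattice states. Since (7) holds for all pure states, it is a natural starting point for the exact LU error in the lattice case.

## Appendix A: One-Shot Bounds for LOCC Conversion

### 1. Proof of Lemma 1

Fix $x$. The formula

$$
\operatorname{Tr}(\rho-e^{-x})_+=\max_{0\le T\le 1}\operatorname{Tr}\,T(\rho-e^{-x})
$$

shows that this function of $\rho$ is convex and $1$-Lipschitz in the trace distance $\frac12\|\cdot\|_1$. For a pure state $u$, it equals $G_u(x)$ on either party's reduced state.

Record the Kraus index of every local operation in $\Lambda$, including partial traces, so that the state on each branch stays pure. When one party acts, the other party's old reduced state is the average of the new ones. By convexity, the average of $G(x)$ over the branches never decreases. If $\Lambda(u)=\sum_k w_k|u_k\rangle\langle u_k|$ is the final ensemble, then

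$$
G_u(x)\le\sum_kw_kG_{u_k}(x)
\le G_v(x)+\sum_kw_k\sqrt{1-|\langle v|u_k\rangle|^2}
\le G_v(x)+\sqrt{1-F(\Lambda(u),v)^2}.
$$

The second step is the Lipschitz bound, since the partial trace does not increase the trace distance. The third is the concavity of the square root. Finally, $1-F^2\le2(1-F)=2B^2$. By continuity, the bound also holds for limits of finite protocols. ∎

### 2. Proof of Lemma 2

Write $u=\sum_{i=1}^d\sqrt{p_i}\,|i\rangle|i\rangle$ and $v=\sum_j\sqrt{q_j}\,|j\rangle|j\rangle$ in their respective Schmidt bases.

*Packing.* Regard the $p_i$ as sizes of items and the $q_j$ as capacities of bins. Take the items from largest to smallest. Put each into any bin that still has room for it, and reject it if there is none. We claim that the total size $\eta$ of the rejected items satisfies

$$
\eta\le\sup_x\,[H_u(x)-G_v(x)]. \tag{A1}
$$

The supremum is nonnegative, so we may assume that some item is rejected. Let $e^{-x}$ be the size of the last one. When it was rejected, every bin had less than $e^{-x}$ of free room, so the bins already held at least $\sum_j(q_j-e^{-x})_+=G_v(x)$. The items processed up to and including this one all have size at least $e^{-x}$, so their total is at most $H_u(x)$. They include every rejected item. Hence $G_v(x)+\eta\le H_u(x)$, which proves (A1).

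Now put the rejected items into arbitrary bins. Let $f(i)$ be the bin of item $i$, and let $r_j:=\sum_{i:f(i)=j}p_i$. The accepted load of bin $j$ is at most $\min\{q_j,r_j\}$, so

$$
\sum_j\sqrt{q_jr_j}\ge1-\eta. \tag{A2}
$$

*Protocol.* Let $\omega$ be a primitive $d$-th root of unity. Alice measures with the Kraus operators

$$
M_k:=\frac1{\sqrt d}\sum_{i=1}^d\omega^{ik}\,|f(i)\rangle\langle i|,\qquad k=1,\dots,d.
$$

Summing over $k$ cancels the cross terms, so $\sum_kM_k^\dagger M_k$ is the identity on the support of her state. She sends the outcome $k$ to Bob. The shared state is then

$$
\sum_j|j\rangle|b_j\rangle,\qquad |b_j\rangle:=\sum_{i:f(i)=j}\omega^{ik}\sqrt{p_i}\,|i\rangle.
$$

The vectors $b_j$ are orthogonal and $\|b_j\|^2=r_j$. Bob applies the isometry $|b_j\rangle\mapsto\sqrt{r_j}\,|j\rangle$ on their span. For every outcome, the result is $\sum_j\sqrt{r_j}\,|j\rangle|j\rangle$. By (A2), its squared Bures distance from $v$ is at most $\eta$. ∎

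## Appendix B: Derivation of the Criterion for Asymptotic Reversibility

We prove Theorem 1. Throughout, $u=\psi^{\otimes n}$, $v=\phi^{\otimes m}$, and $\Phi$ is the standard normal distribution function.

### 1. Necessity of $C_{\psi\phi}=1$

Suppose that $\delta_n\to0$. Choose $m=m_n$, $\Lambda$ and $\Gamma$ so that both errors in (1) tend to $0$. The triangle inequality and the monotonicity of $B$ give

$$
B(\Gamma(v),u)\le B(v,\Lambda(u))+B(\Gamma\circ\Lambda(u),u)\to0.
$$

Applying Lemma 1 to both $\Lambda$ and $\Gamma$, we obtain

$$
\sup_x|G_u(x)-G_v(x)|\to0. \tag{B1}
$$

This forces $m\to\infty$. Otherwise $v$ would be fixed along a subsequence, whereas $G_u(x)\to0$ for each $x$ because $S_\psi>0$.

Since $G_u$ is continuous, for $z=0,1$ there is a point $x_n(z)$ with $G_u(x_n(z))=\Phi(z)$. By (B1), also $G_v(x_n(z))\to\Phi(z)$. The limit (5), applied to $\psi$ and to $\phi$, locates this point in two ways:

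$$
x_n(z)=nS_\psi+z\sqrt{nV_\psi}+o(\sqrt n)=mS_\phi+z\sqrt{mV_\phi}+o(\sqrt m).
$$

This remains valid when a variance is zero, since all interior quantiles of the corresponding normalized variable then tend to $0$.

The case $z=0$ gives $m/n\to S_\psi/S_\phi$. Subtracting it from the case $z=1$ and dividing by $\sqrt n$ gives $V_\psi=(S_\psi/S_\phi)V_\phi$. The two variances are not both zero, so $C_{\psi\phi}=1$.

### 2. Sufficiency of $C_{\psi\phi}=1$

Let $C_{\psi\phi}=1$, so that both variances are positive, and take $m=\lceil nS_\psi/S_\phi\rceil$. Then

$$
mS_\phi=nS_\psi+O(1),\qquad mV_\phi=nV_\psi+O(1).
$$

By (5), each of $G_u,H_u,G_v,H_v$, evaluated at $nS_\psi+z\sqrt{nV_\psi}$, converges to $\Phi(z)$. The convergence is uniform in $z$, because these are distribution functions and $\Phi$ is continuous. Lemma 2, used in both directions, yields $\Lambda$ and $\Gamma$ with $B(\Lambda(u),v)\to0$ and $B(\Gamma(v),u)\to0$. By the triangle inequality and monotonicity,

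$$
\delta_n(\psi,\phi)\le2B(\Lambda(u),v)+B(\Gamma(v),u)\to0.
$$

This completes the proof of Theorem 1. ∎

**Remark.** Suppose that $\psi$ and $\phi$ are both maximally entangled, with Schmidt ranks $a,b\ge2$. By (3), $\sup_x|G_u-G_v|=1-e^{-|n\log a-m\log b|}$. If $\delta_n\to0$, then (B1) gives $n\log a-m_n\log b\to0$. Subtracting consecutive terms shows that $\log a/\log b$ is an integer. In that case the conversion can be done exactly by local isometries. Thus $\delta_n\to0$ if and only if $a$ is an integer power of $b$.

## Appendix C: Asymptotic Analysis of LU Conversion

### 1. Proof of Lemma 3

Put $|u_x\rangle:=\sum_{j\le N_u(x)}|j\rangle|j\rangle$ in the ordered Schmidt bases of $u$, and define $|v_y\rangle$ likewise. Since $\sqrt p=\frac12\int_{-\log p}^\infty e^{-x/2}dx$, we have the layer-cake representation

$$
|u\rangle=\frac12\int_{\mathbb R}e^{-x/2}|u_x\rangle\,dx,
$$

and similarly for $v$.

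The coefficient matrices of $u_x$ and $v_y$ are partial isometries of ranks $N_u(x)$ and $N_v(y)$. Hence $\langle v_y|U_A\otimes U_B|u_x\rangle$ is the trace of a contraction of rank at most $\min\{N_u(x),N_v(y)\}$, and its modulus is at most that number. When the unitaries align the ordered Schmidt bases, the overlap equals that number for all $x,y$. Therefore

$$
F_{\rm LU}(u,v)=\frac14\iint e^{-(x+y)/2}\min\{N_u(x),N_v(y)\}\,dx\,dy.
$$

Substituting (6) and $y=x+s$ gives (7). ∎

### 2. Proof of Lemma 4

Let $\chi(t)=\sum_jp_j^{1-\mathrm it}$ be the characteristic function of $X_\psi$. Since $\psi$ is not a lattice state, $|\chi(t)|<1$ for $t\ne0$, and $p_1>p_d$. Moreover,

$$
1-|\chi(t)|^2=\sum_{j,l}p_jp_l\Big[1-\cos\Big(t\log\frac{p_j}{p_l}\Big)\Big]\ge p_1p_d\Big[1-\cos\frac{2\pi t}{\tau}\Big],
\qquad \tau:=\frac{2\pi}{\log(p_1/p_d)}.
$$

Hence there is $c>0$ such that, for every integer $k$,

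$$
|\chi(t)|^2\le e^{-c(t-k\tau)^2}\quad\text{on } I_k:=\big[(k-\tfrac12)\tau,(k+\tfrac12)\tau\big]. \tag{C1}
$$

The characteristic function of $E$ is $1/(1-\mathrm it)$. Thus the characteristic function $\hat f_n$ of $f_n$ satisfies

$$
|\hat f_n(\sqrt n\,t)|^2=\frac{|\chi(t)|^{2n}}{1+t^2}.
$$

By (5), $\hat f_n(\xi)\to e^{-V_\psi\xi^2/2}$ pointwise. By (C1), $|\hat f_n(\xi)|^2\le e^{-c\xi^2}$ on $\sqrt n\,I_0$. So the restriction of $\hat f_n$ to $\sqrt n\,I_0$, extended by zero, converges to $e^{-V_\psi\xi^2/2}$ in $L^2$. The rest of $\hat f_n$ has squared norm

$$
\sum_{k\ne0}\sqrt n\int_{I_k}\frac{|\chi(t)|^{2n}}{1+t^2}\,dt.
$$

Each term tends to $0$ because $\max_{I_k}|\chi|<1$. By (C1), the $k$-th term is at most $4\sqrt{\pi/c}\,/(k\tau)^2$ for all $n$. So the sum tends to $0$ by dominated convergence.

Plancherel's theorem now gives $f_n\to\gamma:=\gamma_{0,V_\psi}$ in $L^2$. Both are probability densities, so for every $R>0$,

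$$
\|f_n-\gamma\|_1=2\int(\gamma-f_n)_+\le2\sqrt{2R}\,\|f_n-\gamma\|_2+2\int_{|z|>R}\gamma.
$$

Let $n\to\infty$ and then $R\to\infty$. ∎

### 3. Proof of Theorem 2

Write $C=C_{\psi\phi}$. For a sequence $m_n$, put $u=\psi^{\otimes n}$, $v=\phi^{\otimes m_n}$ and $\mu_n:=(m_nS_\phi-nS_\psi)/\sqrt n$. Let $h_{n,s}$ be the density of $(W_v-s-nS_\psi)/\sqrt n$. The substitution $x=nS_\psi+\sqrt n\,z$ turns (7) into

$$
F_{\rm LU}(u,v)=\frac14\int J_n(s)\,ds,\qquad
J_n(s):=\int\min\{e^{-s/2}f_n,\,e^{s/2}h_{n,s}\}\,dz\le e^{-|s|/2}.
$$

By dominated convergence, it suffices to find the limit of $J_n(s)$ for each fixed $s$.

Suppose first that $\mu_n\to\mu\in\mathbb R$. Then $m_nV_\phi/n\to CV_\psi$. Lemma 4 and the $L^1$-continuity of translations and dilations give $f_n\to\gamma_{0,V_\psi}$ and $h_{n,s}\to\gamma_{\mu,CV_\psi}$ in $L^1$. We pass to the limit and integrate over $s$ first, using $\frac14\int\min\{e^{-s/2}a,e^{s/2}b\}\,ds=\sqrt{ab}$. This gives

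$$
F_{\rm LU}(u,v)\to\int\sqrt{\gamma_{0,V_\psi}\,\gamma_{\mu,CV_\psi}}\,dz
=\sqrt{\frac2{C^{1/2}+C^{-1/2}}}\;\exp\!\Big[-\frac{\mu^2}{4(1+C)V_\psi}\Big]. \tag{C2}
$$

Suppose instead that $|\mu_n|\to\infty$. The densities $f_n$ and $h_{n,s}$ have means $o(1)$ and $\mu_n+o(1)$. Their variances are $O(1+m_n/n)=O(|\mu_n|)$. By Chebyshev's inequality, they concentrate on opposite sides of $\mu_n/2$, so $J_n(s)\to0$. Thus the fidelity tends to $0$, which is the value of the last expression in (C2) at $\mu=\pm\infty$.

Every subsequence of $\mu_n$ has a further subsequence that converges in $[-\infty,\infty]$. The limit (C2) has its unique maximum at $\mu=0$, which is attained by $m_n=\lceil nS_\psi/S_\phi\rceil$. Hence the optimal fidelity converges to this maximum, and a sequence $m_n$ attains it if and only if $\mu_n\to0$. ∎
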